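\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\op}{\mathrm{op}}
\renewcommand{\qedsymbol}{$\blacksquare$}

\begin{document}
\title[Recovery of evanescent blocks]{Recovery of evanescent blocks of Gaussian random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
After normalization, the matrices of the Free Meixner Ensemble differ from GUE matrices only in $k=o(n)$ rows and columns. We ask how much of this {\it evanescent block} can be found when the matrices are observed in a uniformly random basis. We answer this for finitely many complex Gaussian matrices with uniformly nondegenerate covariance. The means and covariances of the block may be noncommuting $k\times k$ matrices, provided they are bounded and converge in moments. The largest fraction of the block captured by an estimated subspace of dimension $o(n)$ is one minus the trace of $K^{-1}$, where $K$ is an explicit quadratic polynomial in semicircular operators. This fraction is attained without knowledge of the parameters of the block, and it is positive exactly when an explicit Hermitian form takes a negative value. For noncommuting parameters it can be positive although the outliers of every fixed polynomial with scalar coefficients miss the block.
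\end{abstract}

\maketitle

\section{Introduction}
Since Voiculescu's theorem on asymptotic freeness [18], large Gaussian matrices have been described by semicircular operators on Fock spaces. Under the complete trace, this description is insensitive to a bounded change of $k=o(n)$ rows and columns. Lenczewski [13] showed that such a change is visible under the {\it partial trace} over these rows. If they are given their own variance and diagonal shift, the limit distribution is a free Meixner law. Independent matrices of this kind form the {\it Free Meixner Ensemble}, which is asymptotically conditionally free in the sense of [6].

To compute the partial trace, one has to know where the block is. We ask to what extent the matrices themselves reveal it. Suppose that $d$ matrices are conjugated by one Haar unitary, and let $V$ be the $n\times k$ isometry onto the rotated block. From the matrices we compute a projection $Q$ of rank $o(n)$. How large can the captured fraction
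$$
\tau_1(Q)=\frac1k\Tr(V^*QV)
$$
be?

We solve this problem for a larger ensemble, in which the first two Jacobi parameters are replaced by Hermitian $k\times k$ matrices $A_1,\ldots,A_d$ and a $dk\times dk$ covariance matrix $\Gamma$. We assume that $A_u$, $\Gamma$ and $\Gamma^{-1}$ are bounded, that their mixed moments converge, and that the corner has Gaussian noise of positive variance. No commutativity is assumed, and $k=o(n)$ is arbitrary. We show that
\begin{enumerate}
\item the optimal fraction is $\rho=1-\Psi_2(K^{-1})$, where $K$ is an explicit quadratic polynomial and $\Psi_2$ is the semicircular trace (Theorems 4.1 and 4.2),
\item it is attained by an estimator which does not know $A$ or $\Gamma$ and whose rank exceeds $k$ by an arbitrarily slowly growing factor (Theorem 4.2),
\item $\rho>0$ if and only if an explicit Hermitian form $\mathcal S$ takes a negative value (Theorem 3.2).
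\end{enumerate}
The estimator in (2) is an exhaustive search, and we make no claim about its efficiency. For the Free Meixner Ensemble with known parameters, it suffices to diagonalize one matrix. If the normalized Jacobi parameters of this ensemble are $a_u$ and $b_u<2$, then recovery is possible exactly when
$$
\sum_{u=1}^d\Big((b_u-1)^2+\frac{a_u^2b_u}{2-b_u}\Big)>1 .
$$

For one matrix with an additive spike, the threshold is that of the transition found in [4,16]. Its relation to atoms of spectral measures was used by Noiry [15] and by C\'ebron, Dahlqvist and Gabriel [7]. One might therefore expect that recovery always comes from a singular part in the limit distribution of some polynomial under $\tau_1$. We show that this fails when $k\to\infty$ and the $A_u$ do not commute. For GUE corners, the threshold of recovery is given by the growth rate of semi-meander polynomials, whereas singular parts are excluded up to the threshold given by meander polynomials. These thresholds differ at least for $d\geq8$.

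The closest statistical results known to us concern additive models, which correspond to $\Gamma=1$. Barbier and Reeves [5] found the information-theoretic limits for several matrices and fixed rank. Sharp spectral thresholds for correlated spikes of rank one were obtained by Yang, Sen and Lu [19] and by Du, Hu and Lepsveridze [10]. Husson and Ko [12] treated one matrix and rank $o(n)$, and Agterberg [1] studied optimal estimation of a common subspace. These papers allow real entries or other priors, which we do not consider. We know of no earlier exact result for several matrices with noncommuting blocks of growing size, even when $\Gamma=1$.

Two parts of our argument have earlier sources. If $A=0$ and $\Gamma=b$ is a scalar, our limit operators are multiples of $t$-Gaussians. In that case Ricard [17] found the polynomial $K$, the identity \eqref{dual} below, and the condition $d(b-1)^2>1$ for a type I summand in their von Neumann algebra. Scalar multivariate free Meixner states are discussed by Anshelevich [2]. Our volume estimates use Gaussian changes of measure in the manner of Guionnet and Ma\"{\i}da [11]. They are also close to the work of Austin [3] on Haar unitaries and fixed $k$, where Fuglede--Kadison determinants and weak containment in the regular representation play similar roles.

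We define $K$ and $\mathcal S$ in Section 2 and study them on Fock spaces in Section 3. The theorems on recovery are proved in Section 4. They are applied to the Free Meixner Ensemble in Section 5 and to noncommuting corners in Section 6.

\section{Noncommuting Jacobi parameters}
After an affine change of variable, a free Meixner law with infinite support has Jacobi sequences $(a,0,0,\ldots)$ and $(b,1,1,\ldots)$. Its absolutely continuous part is the standard semicircle law divided by
$$
b^{-1}(x-a)^2-x(x-a)+b.
$$
We need a version of this polynomial in several variables and with noncommuting coefficients.

Let $\mathcal C$ be a unital $C^*$-algebra with a tracial state $\tr$, not necessarily faithful. By $L^1$ and $L^2$ we denote the noncommutative Lebesgue spaces of the von Neumann algebra of its GNS representation. Fix self-adjoint $A_1,\ldots,A_d\in\mathcal C$ and a positive invertible $\Gamma=(\Gamma_{uv})\in M_d(\mathcal C)$, and put $\Delta=\Gamma-1$. The symbols $u,v,i$ denote letters from $\{1,\ldots,d\}$ and $w$ denotes a word, possibly empty. We write $x_w=x_{u_1}\cdots x_{u_j}$ for $w=u_1\ldots u_j$. Inner products are linear in the second variable.

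By a {\it polynomial} we mean an element $p=\sum_wx_w\otimes c_w$ of the $*$-algebra
$$
\mathcal P=\mathbb C\langle x_1,\ldots,x_d\rangle\otimes\mathcal C^{\op}.
$$
Suppose that a Hilbert space carries a right action of $\mathcal C$ and bounded self-adjoint operators $x_u$ commuting with it. Then $p$ acts by $p(x)Y=\sum_wx_wYc_w$. In particular, the operators
$$
\nabla_uY=x_uY-YA_u
$$
are self-adjoint. For a row of vectors $F=(F_1,\ldots,F_d)$ we put $\|F\|^2=\sum_u\|F_u\|^2$ and $(F\Gamma)_u=\sum_vF_v\Gamma_{vu}$.

\begin{Definition}
Let $K=K_{A,\Gamma}\in\mathcal P$ be the self-adjoint polynomial given by
$$
K(x)Y=\sum_{u,v}\nabla_v\big((\nabla_uY)(\Gamma^{-1})_{uv}\big)-\sum_u\nabla_ux_uY+Y+\sum_uY\Delta_{uu}.
$$
Its quadratic form is
\begin{equation}\label{K}
\langle Y,K(x)Y\rangle=\|(\nabla Y)\Gamma^{-1/2}\|^2-\sum_u\langle x_uY,\nabla_uY\rangle+\|Y\|^2+\sum_u\langle Y,Y\Delta_{uu}\rangle .
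\end{equation}
\end{Definition}

\begin{Definition}
For $Z\in L^2$ and $W\in(L^2)^d$, let
\begin{align*}
\mathcal S(Z,W)={}&\|Z\|^2-\|W\|^2+\|\Gamma^{-1/2}(W-AZ)\|^2+\|(W-ZA)\Gamma^{-1/2}\|^2\\
&+\sum_u\tr(Z^*A_uZA_u)-\sum_{u,v}\tr(Z^*\Delta_{uv}Z\Delta_{vu}).
\end{align*}
Here $W-AZ$ is the column $(W_u-A_uZ)_u$ and $W-ZA$ is the row $(W_u-ZA_u)_u$. The associated sesquilinear form is written $\mathcal S(Z',W';Z,W)$.
\end{Definition}

\section{Realization on Fock spaces}
As in [13], we use two Fock spaces. Let $\mathcal M_2$ be the Hilbert space of square summable arrays $Y=(Y_w)$ with entries in $L^2$, on which $\mathcal C$ acts from the right. The creation operator $\ell_u$ moves the entry at $w$ to the position $uw$, and $s_u=\ell_u+\ell_u^*$. Let $\Omega_2$ have the entry $1$ at the empty word and zeros elsewhere. Then
$$
\Psi_2(p)=\langle\Omega_2,p(s)\Omega_2\rangle
$$
is the tensor product of the semicircular trace and $\tr$.

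Let $\mathcal M_1$ be the same vector space with the equivalent inner product $\langle Y,Y'\rangle=\tr(Y|Y')$, where
$$
(Y|Y')=Y_\emptyset^*Y'_\emptyset+\sum_{w,u,v}Y_{wu}^*\Gamma_{uv}Y'_{wv}\in L^1 .
$$
Its vacuum is denoted by $\Omega_1$, and $\Omega_1Z$ is the array with the single entry $Z$ at $\emptyset$. If $\ell_u^\dagger$ is the adjoint of $\ell_u$ in $\mathcal M_1$, we put
$$
y_uY=\ell_uY+\ell_u^\dagger Y+\Omega_1A_uY_\emptyset,\qquad \Psi_1(p)=\langle\Omega_1,p(y)\Omega_1\rangle .
$$
The operators $y_u$ are self-adjoint and
\begin{equation}\label{y}
(y_uY)_\emptyset=A_uY_\emptyset+\sum_v\Gamma_{uv}Y_v,\qquad (y_uY)_{vw}=(s_uY)_{vw}=Y_{uvw}+\delta_{uv}Y_w .
\end{equation}
Induction on the length of words shows that $\Omega_1$ is cyclic for $\mathcal P$. The row $\lambda=(\nabla\Omega_1)\Gamma^{-1}$ of vectors in $\mathcal M_1$ satisfies $(\lambda_u|Y)=Y_u$.

We first complete the square in \eqref{K}. Define arrays $F_u(Y)$ by
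$$
F_u(Y)_\emptyset=Y_u-Y_\emptyset A_u,\qquad F_u(Y)_{vw}=Y_{uvw}-Y_{vw}A_u-Y_w\Delta_{vu},
$$
and let $F_u^\circ(Y)$ be $F_u(Y)$ with the entry at $\emptyset$ replaced by zero.

\begin{Lemma}
In $\mathcal M_2$ we have
\begin{equation}\label{sq2}
\langle Y,K(s)Y\rangle=\|Y_\emptyset\|^2+\|F(Y)\Gamma^{-1/2}\|^2,
\end{equation}
and this remains true if $L^2$ is replaced by any Hilbert space with a right action of $\mathcal C$. In $\mathcal M_1$, with $Z=Y_\emptyset$ and $W_u=(y_uY)_\emptyset$, we have
\begin{equation}\label{sq1}
\langle Y,K(y)Y\rangle=\mathcal S(Z,W)+\|F^\circ(Y)\Gamma^{-1/2}\|^2 .
\end{equation}
\end{Lemma}
\begin{proof}
Let $x$ stand for $s$ or $y$. Put $m_u=x_u-\ell_u$ and $\widetilde F_u=\nabla_uY-\sum_v\ell_vY\Gamma_{vu}$. Since $\langle x_uY,\nabla_uY\rangle$ is real,
$$
\langle x_uY,\nabla_uY\rangle-2\re\langle\ell_uY,\nabla_uY\rangle=\|m_uY\|^2-\|\ell_uY\|^2-\re\langle(m_u-\ell_u)Y,YA_u\rangle .
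$$
Expanding $\|\widetilde F\Gamma^{-1/2}\|^2$, we see that $\langle Y,K(x)Y\rangle-\|\widetilde F\Gamma^{-1/2}\|^2$ is the sum of the three expressions
\begin{gather*}
\|Y\|^2-\sum_u\|m_uY\|^2,\qquad \sum_u\re\langle(m_u-\ell_u)Y,YA_u\rangle,\\
\sum_u\langle Y,Y\Delta_{uu}\rangle-\sum_{u,v}\langle\ell_uY,\ell_vY\Delta_{vu}\rangle .
\end{gather*}
The skew-adjoint part of $m_u-\ell_u$ commutes with the right action, so it does not contribute to the second one. For $x=s$, they are equal to $\|Y_\emptyset\|^2$, $0$ and $0$, and $\widetilde F=F(Y)$. This gives \eqref{sq2}.

For $x=y$, the array $m_uY$ has the entry $W_u$ at $\emptyset$ and $Y_{uw}$ at $w\neq\emptyset$. Words of length one contribute $\|\Gamma^{-1/2}(W-AZ)\|^2$ to $\|Y\|^2$. Hence the first expression is
$$
\|Z\|^2+\|\Gamma^{-1/2}(W-AZ)\|^2-\|W\|^2 .
$$
The second is $\sum_u\tr(Z^*A_uZA_u)$. The third is $-\sum_{u,v}\tr(Z^*\Delta_{uv}Z\Delta_{vu})$, because $(\ell_uY|\ell_vY)=\delta_{uv}(Y|Y)+Z^*\Delta_{uv}Z$. Finally, $\widetilde F_u=\Omega_1(W_u-ZA_u)+F_u^\circ(Y)$, which gives \eqref{sq1}.
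\end{proof}

By \eqref{sq2}, the operator $K(s)$ is positive. It is also injective, since $Y_\emptyset=0$ and $F(Y)=0$ imply $Y=0$ by induction. Let $\mu$ be its distribution under $\Psi_2$ and put
\begin{equation}\label{rho}
\rho=1-\Psi_2(K^{-1})=1-\int t^{-1}\,d\mu(t).
\end{equation}

The role of the Jost function of a Jacobi matrix is played by the bounded operator $J:\mathcal M_1\to\mathcal M_2$,
$$
(JY)_w=Y_w-\sum_uA_uY_{wu}-\sum_{v,u}\Delta_{vu}Y_{wvu}.
$$
It satisfies
\begin{equation}\label{int}
J\Omega_1=\Omega_2,\qquad Jp(y)=p(s)J\quad(p\in\mathcal P).
\end{equation}
Indeed, $J$ commutes with the right action, and $Jy_iY$ agrees with $s_iJY$ at nonempty words by \eqref{y}. In $(Jy_iY)_\emptyset$, the terms with $Y_\emptyset$ cancel and those with $Y_u$ add up to $\sum_u(\Gamma_{iu}-\Delta_{iu})Y_u=Y_i$. What is left is $(JY)_i=(s_iJY)_\emptyset$. It follows that the projection $E_0$ onto $\ker J$ commutes with every $p(y)$.

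\begin{Theorem}
The distribution of $K(y)$ under $\Psi_1$ is $\nu=\rho\delta_0+t^{-1}\mu(dt)$. The vector $\xi=E_0\Omega_1$ is the projection of $\Omega_1$ onto $\ker K(y)$, so that $\|\xi\|^2=\rho$, and
\begin{equation}\label{dec}
\Psi_1(p)=\langle\xi,p(y)\xi\rangle+\Psi_2(K^{-1}p)\qquad(p\in\mathcal P).
\end{equation}
\end{Theorem}
\begin{proof}
Using $(\lambda_u|Y)=Y_u$, $(\nabla_u\Omega_1|Y)=\sum_v\Gamma_{uv}Y_v$ and \eqref{y}, we get
\begin{align*}
\langle\Omega_1,K(y)Y\rangle={}&\sum_u\tr(Y_{uu}+Y_\emptyset-Y_uA_u)-\sum_{u,v}\tr\big(\Gamma_{uv}(Y_{uv}+\delta_{uv}Y_\emptyset)\big)\\
&+\tr Y_\emptyset+\sum_u\tr(Y_\emptyset\Delta_{uu})=\tr(JY)_\emptyset .
\end{align*}
Therefore $E_0K(y)\Omega_1=0$ and, by \eqref{int},
\begin{equation}\label{dual}
\Psi_1(Kp)=\Psi_2(p).
\end{equation}
Taking powers of $K$ for $p$, we obtain $t\,\nu(dt)=\mu(dt)$, which gives the formula for $\nu$.

Next, $K(y)\xi=E_0K(y)\Omega_1=0$. We also have $\ker K(y)\subseteq\ker J$, since $K(s)$ is injective. Hence $\xi$ is the projection of $\Omega_1$ onto $\ker K(y)$. By the spectral theorem and \eqref{dual},
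$$
\langle\Omega_1-\xi,p(y)\Omega_1\rangle=\lim_{\eta\downarrow0}\Psi_1\big(K(|K|+\eta)^{-1}p\big)=\lim_{\eta\downarrow0}\Psi_2\big((K+\eta)^{-1}p\big)=\Psi_2(K^{-1}p).
$$
Since $\langle\xi,p(y)\Omega_1\rangle=\langle\xi,p(y)\xi\rangle$, this proves \eqref{dec}.
\end{proof}

The next two theorems rest on one criterion for the vanishing of a part of $E_0$. Let $E\leq E_0$ be a projection commuting with every $p(y)$, and put
$$
\zeta=E\Omega_1,\qquad q=\zeta_\emptyset,\qquad W_u=(y_u\zeta)_\emptyset,\qquad L_u=E\lambda_u .
$$
Then $K(y)\zeta=0$, $J\zeta=0$ and $\nabla\zeta=L\Gamma$. Since $\tr((Y|Y')c)=\langle Y,Y'c\rangle$ for $c\in\mathcal C$, both $E$ and $y_u$ are symmetric with respect to $(\cdot|\cdot)$. Consequently,
$$
q=(\zeta|\zeta),\qquad 0\leq q\leq1,\qquad \zeta_u=(L_u|\zeta),\qquad W_u=(\zeta|y_u\zeta)=W_u^* .
$$
By \eqref{y} and self-adjointness,
\begin{equation}\label{W}
W_u=A_uq+\sum_v\Gamma_{uv}\zeta_v=qA_u+\sum_v\zeta_v^*\Gamma_{vu},
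\end{equation}
and therefore
\begin{equation}\label{SW}
\mathcal S(0,W';q,W)=\sum_u\langle W'_u,\zeta_u+\zeta_u^*-W_u\rangle .
\end{equation}
Moreover, $(\nabla_u\zeta)_v=(L_v|\nabla_u\zeta)$ gives
\begin{equation}\label{F1}
F_u(\zeta)_v=(\nabla_u\zeta)_v-q\Gamma_{vu}=\sum_i\big((L_v|L_i)-\delta_{vi}q\big)\Gamma_{iu}.
\end{equation}

\begin{Lemma}
If $(L_u|L_v)=\delta_{uv}q$ and $W_u=\zeta_u+\zeta_u^*$ for all $u,v$, then $E=0$.
\end{Lemma}
\begin{proof}
The arrays $F^\circ_u(\Omega_1q)$ are supported on words of length one, where $F^\circ(\zeta)$ vanishes by \eqref{F1}. Polarizing \eqref{sq1}, we get
$$
\mathcal S(q,Aq;q,W)=\langle\Omega_1q,K(y)\zeta\rangle=0 .
$$
Adding \eqref{SW} with $W'=W-Aq$ gives $\mathcal S(q,W)=0$. Now \eqref{sq1} with $Y=\zeta$ shows that $F^\circ(\zeta)=0$. If $\widetilde\zeta_w$ denotes the entry of $\zeta$ at the reversal of $w$, this means that
$$
\widetilde\zeta_{wvu}=\widetilde\zeta_{wv}A_u+\widetilde\zeta_w\Delta_{vu}.
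$$
The second assumption and \eqref{W} give $\zeta_u-qA_u=\sum_v\zeta_v^*\Delta_{vu}$.

Expand the identity $\sum_w\widetilde\zeta_w(J\zeta)_w=0$. The resulting series converge absolutely in $L^1$, so we may collect the terms with the same right factor. The coefficient of each $\zeta_{wvu}$ vanishes, and we are left with
$$
q^2+\sum_{u,v}\zeta_v^*\Delta_{vu}\zeta_u=0 .
$$
The Gram matrix of $\zeta,L_1,\ldots,L_d$ with respect to $(\cdot|\cdot)$ is positive. Its diagonal blocks are $q$ and $q\otimes1_d$, so its off-diagonal column $(\zeta_u)_u$ has operator norm at most $\|q\|_{\op}$. Choose $\epsilon\in(0,1)$ with $\Gamma\geq\epsilon$. Then $-\Delta\leq1-\epsilon$, and hence $q^2\leq(1-\epsilon)\|q\|_{\op}^2$. Thus $q=0$ and $\zeta=0$. Since $\Omega_1$ is cyclic, $E=0$.
\end{proof}

\begin{Theorem}
We have $\rho=0$ if and only if $\mathcal S(Z,W)\geq0$ for all $Z,W$.
\end{Theorem}
\begin{proof}
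Suppose that $\mathcal S\geq0$ and take $E=E_0$, so that $\zeta=\xi$. By \eqref{sq1}, $F^\circ(\xi)=0$ and $\mathcal S(q,W)=0$. The Cauchy--Schwarz inequality for $\mathcal S$ shows that \eqref{SW} vanishes for all $W'$. Together with \eqref{F1}, this verifies the assumptions of Lemma 3.2. Hence $\xi=0$.

Conversely, let $\rho=0$. Then $\Psi_1(p^*Kp)=\Psi_2(K^{-1}p^*Kp)\geq0$ by \eqref{dec}, so $K(y)\geq0$. The formula
$$
\Psi_2(K^{-1})=\sup_{Y\in\mathcal M_2}\big(2\re\langle\Omega_2,Y\rangle-\langle Y,K(s)Y\rangle\big)
$$
and \eqref{sq2} give
$$
0=\rho=\inf_{Y\in\mathcal M_2}\big(\|Y_\emptyset-1\|^2+\|F(Y)\Gamma^{-1/2}\|^2\big).
$$
Thus $\Omega_2$ lies in the closure of the range of the operator
$$
J'Y=\Omega_2Y_\emptyset+\sum_u\ell_uF_u(Y)=Y-\sum_u\ell_uYA_u-\sum_{u,v}\ell_u\ell_vY\Delta_{vu}.
$$
This operator commutes with left multiplication of the entries by $\mathcal C$ and with appending a letter at the right end of all words. So its range is dense.

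Given an array $G$ supported on words of length at most one, choose a sequence of arrays $Y$ with $J'Y\to G$. Then $F^\circ(Y)\to0$, $Y_\emptyset\to G_\emptyset$ and $Y_u\to G_u+G_\emptyset A_u$. Since $\Gamma$ is invertible, the limit of $(Z,W)$ in \eqref{sq1} can be prescribed arbitrarily. Therefore $\mathcal S\geq0$.
\end{proof}

We now show that $\xi$ can be produced by polynomials which are small in {\it norm} on semicircular operators. This is what makes it visible in the matrices. Note that $0$ may belong to the spectrum of $K(s)$, so functions of $K$ do not suffice. Let $\|p\|_{\min}$ be the norm of $p$ in $\mathcal A=C^*(s_1,\ldots,s_d)\otimes_{\min}\mathcal C^{\op}$.

\begin{Theorem}
For every $\epsilon>0$ there is $p\in\mathcal P$ such that
$$
\|p\|_{\min}\leq\epsilon\qquad\text{and}\qquad\|p(y)\Omega_1-\xi\|\leq\epsilon .
$$
\end{Theorem}
\begin{proof}
Consider the closure of the image of $\mathcal P$ in $\mathcal A\oplus B(\mathcal M_1)$. Let $\mathcal I$ be its ideal of elements with first coordinate zero, regarded as operators on $\mathcal M_1$. The projection $E_1$ onto the closed span of $\mathcal I\mathcal M_1$ commutes with every $p(y)$ and is the strong limit of an approximate unit of $\mathcal I$. It therefore suffices to prove that $E_1=E_0$. By \eqref{int}, $J\mathcal I=0$, so $E=E_0-E_1$ is a projection.

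The ideal $\mathcal I$ acts as zero on $E\mathcal M_1$, so the action of $\mathcal P$ on this space extends to a representation of $\mathcal A$. By \eqref{sq2}, applied to a faithful representation of $\mathcal C^{\op}$, the polynomial $K_{A',\Gamma'}$ is positive in $\mathcal A$ for {\it all} parameters $A',\Gamma'$. Hence the function
$$
(A',\Gamma')\mapsto\langle\zeta,K_{A',\Gamma'}(y)\zeta\rangle,
$$
in which $y$ and $\zeta=E\Omega_1$ are fixed, is nonnegative and vanishes at $(A,\Gamma)$. We differentiate \eqref{K} with respect to $\Gamma'$ in a self-adjoint direction $H\in M_d(\mathcal C)$, and with respect to $A'_u$ in a self-adjoint direction $h\in\mathcal C$. Using $\nabla\zeta=L\Gamma$, we obtain
$$
\sum_{u,v}\tr\big((\delta_{uv}q-(L_u|L_v))H_{vu}\big)=0,\qquad \tr\big((W_u-\zeta_u-\zeta_u^*)h\big)=0 .
$$
Since $H$ and $h$ are arbitrary, Lemma 3.2 gives $E=0$.
\end{proof}

\section{Optimal recovery}
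Let $d$ be fixed and let $k=k(n)\geq1$ satisfy $k/n\to0$. We assume that
\begin{enumerate}
\item $A_u(n)\in M_k(\mathbb C)$ are Hermitian and $\Gamma(n)\in M_d(M_k(\mathbb C))$ is positive definite,
\item $A_u(n)$, $\Gamma(n)$ and $\Gamma(n)^{-1}$ are bounded in operator norm,
\item the normalized trace of every monomial in the matrices $A_u(n)$ and $\Gamma_{uv}(n)$ converges.
\end{enumerate}
Let $\mathcal C$ be the unital $C^*$-algebra of bounded matrix sequences generated by $A_u=(A_u(n))_n$ and $\Gamma_{uv}=(\Gamma_{uv}(n))_n$, with $\tr c=\lim k^{-1}\Tr c(n)$. The results of Section 3 apply to these data.

\begin{Definition}
Fix $\sigma_1,\ldots,\sigma_d>0$. The {\it ensemble with a hidden block} consists of the matrices
$$
M_u=U\begin{pmatrix}A_u(n)+\sigma_uX_u&B_u^*\\ B_u&D_u\end{pmatrix}U^*,\qquad (B_1,\ldots,B_d)=B\,\Gamma(n)^{1/2}.
$$
Here $X_u$ and $D_u$ are GUE matrices of sizes $k$ and $n-k$, and $B$ is an $(n-k)\times dk$ complex Ginibre matrix, all with entries of variance $1/n$. The matrix $U$ is a Haar unitary, and all these matrices are independent. The first $k$ columns of $U$ form the isometry $V$.

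An {\it estimator} is a sequence of projections $Q_n$ on $\mathbb C^n$ which are measurable functions of $M=(M_1,\ldots,M_d)$ and have rank at most $r(n)$, for some deterministic $r(n)=o(n)$.
\end{Definition}

Polynomials $p(M)$ act on the space of $n\times k$ matrices, on which $c\in\mathcal C$ is right multiplication by $c(n)$. This space has dimension $N=nk$, and we give it the norm $\|G\|^2=k^{-1}\Tr G^*G$. Thus $\tau_1(Q)=\|QV\|^2$. For $k\times k$ matrices we write $\|c\|_1=k^{-1}\Tr|c|$. Limits of random variables are taken in probability, and ``with high probability'' means with probability tending to one. Standard Gaussian norm bounds give a constant $C_0$ such that $\max_u\|M_u\|_{\op}\leq C_0$ with high probability. We work on this event.

Let $G_0$ be an independent $n\times k$ complex Ginibre matrix with entries of variance $1/n$. Its law $\gamma$ has density proportional to $e^{-N\|G\|^2}$. Let $\Phi_w\in\mathcal C$ be the entry $(y_w\Omega_1)_\emptyset$, computed in $\mathcal C$ by the rules \eqref{y}.

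\begin{Lemma}
For every word $w$ and every $p\in\mathcal P$,
$$
\|V^*M_wV-\Phi_w(n)\|_{\op}\to0,\quad \langle V,p(M)V\rangle\to\Psi_1(p),\quad \tfrac1N\Tr p(M)\to\Psi_2(p).
$$
If $f,h$ are real continuous functions and $G=f(K(M))V+h(K(M))G_0$, then $\|G^*M_wG-\Phi_w(n)\|_1$ converges to
\begin{equation}\label{err}
\sup\big|\Psi_1(f(K)pf(K))+\Psi_2(h(K)ph(K))-\Psi_1(p)\big|,
\end{equation}
where the supremum is over $p=x_w\otimes c$ with $c$ in the unit ball of $\mathcal C$.
\end{Lemma}
\begin{proof}
We use a standard fact. Let $G'$ be a Ginibre matrix of variance $1/n$ with at most $n$ rows and $m=o(n)$ columns. Let $T$ be square and $T'$ have $m$ columns, both being bounded in norm and independent of $G'$. Then
\begin{equation}\label{gin}
\|G'^*TG'-n^{-1}\Tr T\|_{\op}\to0,\qquad\|T'^*G'\|_{\op}\to0 .
\end{equation}
Indeed, on fixed unit vectors a deviation has probability at most $e^{-cn}$, and the unit sphere of $\mathbb C^m$ has a net of size $e^{O(m)}$.

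The polynomials $P_\emptyset=1$, $P_u=x_u$, $P_{uvw}=x_uP_{vw}-\delta_{uv}P_w$ are orthonormal for $\Psi_2$. Put $e_\emptyset=V$ and $e_{wv}=U\binom{0}{P_w(D)B_v}$. We have $\|X_u\|_{\op}\to0$, and $B_u^*P_w(D)B_v=\delta_{w,\emptyset}\Gamma_{uv}(n)+o(1)$ by \eqref{gin} and asymptotic freeness. Hence, up to $o(1)$ in operator norm,
$$
M_ue_\emptyset=e_u+e_\emptyset A_u,\quad M_ue_v=e_{uv}+e_\emptyset\Gamma_{uv},\quad M_ue_{vw}=e_{uvw}+\delta_{uv}e_w\ \ (w\neq\emptyset).
$$
These are the rules \eqref{y}, and $V^*e_w=0$ for $w\ne\emptyset$. The first two limits follow. The third holds because $M_u$ is a perturbation of $U(0\oplus D_u)U^*$ of rank at most $2k$.

If $f,h$ are polynomials, these limits and \eqref{gin} for $G_0$ show that $G^*M_wG-\Phi_w(n)=c_0(n)+o(1)$ for some $c_0\in\mathcal C$, where $\tr(c_0c)$ is the expression inside the modulus in \eqref{err}. Then $\|c_0(n)\|_1\to\tr|c_0|$, which equals \eqref{err}. The general case follows by uniform approximation, since
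\begin{equation}\label{lip}
\|G^*M_wG-G'^*M_wG'\|_1\leq\|M_w\|_{\op}(\|G\|+\|G'\|)\,\|G-G'\|
\end{equation}
for all $n\times k$ matrices $G,G'$.
\end{proof}

\begin{Theorem}
Under assumptions {\rm(1)--(3)}, let $Q_n$ be any estimator, possibly depending on all parameters of the ensemble. Then
$$
\mathbb P\big(\tau_1(Q_n)>\rho+\epsilon\big)\to0\qquad\text{for every }\epsilon>0 .
$$
\end{Theorem}
\begin{proof}
Fix $\kappa,\delta>0$ and let $\Pi$ be the spectral projection of $K(M)$ for $[-\kappa,\kappa]$. We will show that
\begin{equation}\label{goal}
\|Q_n(1-\Pi)V\|<2\delta
\end{equation}
with high probability. This suffices. Indeed, it gives $\|Q_nV\|\leq\|\Pi V\|+2\delta$, Lemma 4.1 gives $\|\Pi V\|^2\leq\nu([0,\kappa])+o(1)$, and $\nu([0,\kappa])\to\rho$ as $\kappa\to0$.

Let $\omega$ be the uniform measure on $n\times k$ isometries. For a small $\epsilon>0$, consider the following sets of isometries, which depend only on $M$:
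\begin{align*}
\mathcal G&=\{V':\ \|V'^*M_wV'-\Phi_w(n)\|_1\leq\epsilon\text{ for }|w|\leq2\},\\
\mathcal G'&=\{V'\in\mathcal G:\ \langle V',|K(M)|V'\rangle\leq1+\epsilon,\ \ \|Q_n(1-\Pi)V'\|\geq2\delta\}.
\end{align*}
We estimate their volumes in terms of $\Lambda=\int\log t\,d\mu(t)$, which is finite because $\int t^{-1}d\mu\leq1$. Recall that under $\gamma$ the polar part $\widehat G=G(G^*G)^{-1/2}$ has law $\omega$ and is independent of $G^*G$. Moreover,
\begin{equation}\label{polar}
\|G-\widehat G\|^2=k^{-1}\Tr\big((G^*G)^{1/2}-1\big)^2\leq\|G^*G-1\|_1 .
\end{equation}

{\it The volume of $\mathcal G$.} For $\eta>0$, put
$$
H=|K(M)|+\eta,\qquad G=\eta H^{-1}V+H^{-1/2}G_0 .
$$
As $\eta\to0$, we have $\eta(|K(y)|+\eta)^{-1}\Omega_1\to\xi$, and $(K(s)+\eta)^{-1}\to K(s)^{-1}$ in trace norm. By \eqref{dec}, the corresponding quantity \eqref{err} tends to zero. In view of \eqref{lip} and \eqref{polar}, we can fix $\eta$ so small that, with high probability,
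$$
\widehat G\in\mathcal G,\qquad\|G\|^2-\|G_0\|^2\leq\epsilon,\qquad N^{-1}\log\det H\leq\Lambda+\epsilon .
$$
Given $M$ and $V$, the density of $G$ with respect to $\gamma$ is
$$
\det H\cdot\exp\big(N(\|G\|^2-\|G_0\|^2)\big).
$$
Therefore, with high probability,
\begin{equation}\label{low}
\omega(\mathcal G)\geq\tfrac12\,e^{-N(\Lambda+2\epsilon)} .
\end{equation}

{\it The volume of $\mathcal G'$.} Now put $H=|K(M)|+\epsilon$, so that $\det H\geq e^{N\Lambda}$ with high probability. If $\widehat G\in\mathcal G'$ and $\|G-\widehat G\|$ is smaller than a suitable constant, then
\begin{equation}\label{bad}
\langle G,HG\rangle-\|G\|^2\leq3\epsilon,\qquad\|Q_n(1-\Pi)G\|\geq\delta .
\end{equation}
Under $\gamma$, the variable $\|G-\widehat G\|$ tends to zero and is independent of $\widehat G$. Hence, for large $n$, $\omega(\mathcal G')$ is at most twice the $\gamma$-measure of the set \eqref{bad}. On this set, the density of $\gamma$ with respect to the law of $H^{-1/2}G_0$ is at most $e^{-N(\Lambda-3\epsilon)}$.

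The operator $T=Q_n(1-\Pi)H^{-1/2}$ has rank at most $kr(n)$ and norm at most $\kappa^{-1/2}$. Thus the expectation of $\exp(N\kappa\|TG_0\|^2/2)$ over $G_0$ is at most $2^{kr(n)}=e^{o(N)}$. By Markov's inequality, with high probability,
\begin{equation}\label{up}
\omega(\mathcal G')\leq\exp\big(-N(\Lambda-3\epsilon+\kappa\delta^2/2)+o(N)\big).
\end{equation}

{\it The conditional law of $V$.} Given $V=V'$, the law of $M$ has a density with respect to that of $d$ independent GUE matrices. Put $C_u=V'^*M_uV'$. Up to an additive constant, the logarithm of this density is
$$
-\frac n2\sum_u\Tr\Big(\frac{(C_u-A_u)^2}{\sigma_u^2}-C_u^2\Big)-n\sum_{u,v}\Tr\big((\Gamma^{-1}-1)_{vu}(V'^*M_uM_vV'-C_uC_v)\big).
$$
As $V'$ ranges over $\mathcal G$, it varies by at most $C'\epsilon N$, where $C'$ does not depend on $\epsilon$ or $n$. By Bayes' formula, \eqref{low} and \eqref{up}, with high probability
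$$
\mathbb P(V\in\mathcal G'\mid M)\leq e^{C'\epsilon N}\frac{\omega(\mathcal G')}{\omega(\mathcal G)}\leq\exp\big(N((C'+5)\epsilon-\kappa\delta^2/2)+o(N)\big).
$$
Choosing $\epsilon$ small, we get $\mathbb P(V\in\mathcal G')\to0$. On the other hand, Lemma 4.1 shows that $V\in\mathcal G$ with high probability and that $\langle V,|K(M)|V\rangle\to\int t\,d\nu=1$. This proves \eqref{goal}.
\end{proof}

To attain this bound, we use the following case of a theorem of Chen, Garza-Vargas and van Handel [8, Theorem 1.1]. For all $d,j$ there is $c>0$ with this property. If $X$ is a $d$-tuple of independent $m\times m$ GUE matrices with entries of variance $1/m$, and $p$ has degree at most $j$ and matrix coefficients of size at most $e^{cm}$, then
\begin{equation}\label{strong}
\mathbb P\big(\|p(X)\|_{\op}>2\|p(s)\|_{\op}\big)\leq c^{-1}me^{-cm}.
\end{equation}
We need a bound which holds for all coefficients at once. Let $\mathcal P_{k,j}$ be the set of polynomials of degree at most $j$ with coefficients in $M_k(\mathbb C)^{\op}$ and with $\|p\|_{\min}\leq1$.

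\begin{Lemma}
Let $j$ be fixed. With high probability, $\|p(D)V'\|\leq4$ for all $p\in\mathcal P_{k,j}$ and all $(n-k)\times k$ matrices $V'$ with $\|V'\|_{\op}\leq1$.
\end{Lemma}
\begin{proof}
Constants in this proof depend only on $d$ and $j$. The coefficients of $p\in\mathcal P_{k,j}$ in the orthonormal basis $(P_w)$ have operator norm at most one, so its ordinary coefficients are bounded by a constant. Put $X=(1-k/n)^{-1/2}D$ and
$$
f_p(X)=\sup_{\|V'\|_{\op}\leq1}\|p(X)V'\| .
$$
The set $\{\max_u\|X_u\|_{\op}\leq3\}$ has probability tending to one. On this set, $f_p$ is $Ck^{-1/2}$-Lipschitz with respect to the unnormalized Hilbert--Schmidt norm. Extend it from this set with the same Lipschitz constant. By \eqref{strong}, the median of the extension is at most $2$ for large $n$, uniformly in $p$. By Gaussian concentration, the extension exceeds $3$ with probability at most $e^{-c'nk}$.

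There is a subset of $\mathcal P_{k,j}$ with $e^{O(k^2)}$ elements such that, on the above set, every $f_p$ is within $1/2$ of one of the corresponding functions. Since $k^2=o(nk)$, a union bound gives $\sup_pf_p(X)\leq7/2$ with high probability. Replacing $X$ by $D$ changes this supremum by $o(1)$.
\end{proof}

\begin{Theorem}
Let $r(n)/k(n)\to\infty$ and $r(n)/n\to0$. There is an estimator $Q_n$ of rank at most $r(n)$, whose definition involves only $d$ and the sequences $k(n)$ and $r(n)$, such that
$$
\tau_1(Q_n)\to\rho
$$
in probability for every ensemble with a hidden block satisfying {\rm(1)--(3)}.
\end{Theorem}
\begin{proof}
Choose $j=j(n)\to\infty$ so slowly that the conclusion of Lemma 4.2 still holds with high probability and $k(1+d+\cdots+d^j)\leq r(n)$ for large $n$. This choice does not involve $A$, $\Gamma$ or $\sigma$. For a projection $Q$ on $\mathbb C^n$, put
$$
R(Q)=\sup\big\{\|(1-Q)p(M)V'\|:\ p\in\mathcal P_{k,j},\ V'^*V'=1_k\big\}.
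$$
Let $Q_n$ be a projection of rank at most $r(n)$ for which $R$ is within $1$ of its minimum over such projections. Taking the first one in a fixed dense sequence makes this choice measurable.

Let $Q'$ project onto the span of the columns of the matrices $M_wV$ with $|w|\leq j$. Its rank is at most $r(n)$. If $z\in\ker Q'$, then all vectors $M_wz$ with $|w|\leq j$ are orthogonal to the range of $V$. Therefore $M_wz=D_wz$, where $D_u$ is regarded as an operator on the orthogonal complement of that range. Taking adjoints, we obtain
$$
(1-Q')p(M)V'=(1-Q')p(D)(1-VV^*)V'\qquad(p\in\mathcal P_{k,j}).
$$
Thus $R(Q')\leq4$, and hence $R(Q_n)\leq5$, with high probability.

Given $\epsilon>0$, take $p$ from Theorem 3.3. For large $n$, evaluating the coefficients of $p/\epsilon$ at $n$ gives an element of $\mathcal P_{k,j}$. So, with high probability,
$$
|\langle V,p(M)V\rangle|\leq\|Q_nV\|\,\|p(M)V\|+5\epsilon .
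$$
By Lemma 4.1, the left-hand side tends to $|\Psi_1(p)|\geq\rho-\epsilon$, while $\|p(M)V\|$ tends to $\|p(y)\Omega_1\|\leq\sqrt\rho+\epsilon$. Letting $\epsilon\to0$, we get $\tau_1(Q_n)\geq\rho-o(1)$. Theorem 4.1 gives the opposite inequality.
\end{proof}

\section{Free Meixner Ensemble}
Consider $d$ matrices of the Free Meixner Ensemble of [13], with Jacobi parameters $\alpha_1(u),\alpha_2(u),\beta_1(u),\beta_2(u)$ and with positive variances in all blocks. Subtract $\alpha_2(u)$, divide by $\sqrt{\beta_2(u)}$ and conjugate by a common Haar unitary. We obtain the ensemble of Definition 4.1 with $\mathcal C=\mathbb C$, $A_u=a_u$ and $\Gamma={\rm diag}(b_1,\ldots,b_d)$, where
$$
a_u=\frac{\alpha_1(u)-\alpha_2(u)}{\sqrt{\beta_2(u)}},\qquad b_u=\frac{\beta_1(u)}{\beta_2(u)} .
$$
The operator $K(M)$ is now left multiplication by the $n\times n$ matrix
\begin{equation}\label{KM}
1+\sum_u\big(b_u^{-1}(M_u-a_u)^2-M_u(M_u-a_u)+b_u-1\big).
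\end{equation}
Put $\theta_u=(b_u-1)^2+a_u^2b_u/(2-b_u)$ if $b_u<2$, put $\theta_u=1$ if $(a_u,b_u)=(0,2)$, and put $\theta_u=\infty$ otherwise. Finally, let
$$
\Theta(g)=g\sum_u\left(\frac{(1-b_u)^2}{b_u+(1-b_u)g}+\frac{a_u^2b_u\,(1+(1-b_u)g)}{(b_u+2(1-b_u)g)^2}\right).
$$

\begin{Theorem}
For this ensemble, $\rho>0$ if and only if $\sum_u\theta_u>1$. In that case, $1-\rho$ is the smallest positive solution of $\Theta(g)=1$. If $r(n)/n\to0$ slowly enough, the fraction $\rho$ is captured by the eigenvectors of \eqref{KM} corresponding to the $r(n)$ eigenvalues closest to zero.
\end{Theorem}
\begin{proof}
We have
$$
\mathcal S(Z,W)=|Z|^2+\sum_u\Big(\big(a_u^2-(b_u-1)^2\big)|Z|^2+\frac2{b_u}|W_u-a_uZ|^2-|W_u|^2\Big).
$$
For $Z=1$, the infimum of the $u$-th summand over $W_u$ is $-\theta_u$. The first assertion follows from Theorem 3.2, by homogeneity and continuity of $\mathcal S$.

For small $g>0$, let $K'$ be the polynomial associated with the parameters
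$$
a_u'=\frac{ga_u(2-b_u)}{b_u+2(1-b_u)g},\qquad b_u'=\frac{b_u}{b_u+(1-b_u)g}.
$$
The coefficients of $x_u^2$ and $x_u$ in $K$ are $b_u^{-1}-1$ and $-a_u(2-b_u)/b_u$, and those in $K'$ are $g$ times as large. The constant term of $K$ is $1+\sum_u(a_u^2/b_u+b_u-1)$. Comparing it with that of $K'$, we find
$$
K-z(g)=g^{-1}K',\qquad\text{where}\quad z(g)=\frac{(1-g)(\Theta(g)-1)}{g}.
$$
As $g\to0$, we have $(a_u',b_u')\to(0,1)$, so $\Psi_2(K'^{-1})=1$ for small $g$ by the first assertion. Hence $\Psi_2((K-z(g))^{-1})=g$ for small $g$.

The function $z\mapsto\Psi_2((K-z)^{-1})$ is analytic with positive derivative on $(-\infty,0)$, and it maps this interval onto $(0,1-\rho)$. By analytic continuation, its inverse is the rational function $z(g)$ on all of $(0,1-\rho)$. So $1-\rho$ is the smallest positive zero of $z(g)$, which proves the second assertion.

Given $\epsilon>0$, choose $\kappa>0$ with $\mu([0,\kappa])<\epsilon$. By Lemma 4.1, with high probability the spectral projection of \eqref{KM} for $(-\kappa,\kappa)$ has rank less than $\epsilon n$ and captures a fraction at least $\rho-\epsilon$. A diagonal argument and Theorem 4.1 complete the proof.
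\end{proof}

\begin{Example}
Let $a_u=0$ and $b_u=b$ for all $u$. If $d(b-1)^2>1$, then
$$
\rho=\frac{d(b-1)^2-1}{d(b-1)^2-1+b},
$$
which is the mass of the atom computed by Ricard [17, Remark 3.12]. For $b=1/4$, no part of the block can be recovered from one matrix, while exactly one third can be recovered from two.
\end{Example}

\section{Noncommuting corners}
We now take $\Gamma=1$ and arbitrary $A_u$. Let $T$ be the self-adjoint operator on $L^2$ given by
$$
TZ=\sum_uA_uZA_u .
$$

\begin{Theorem}
Let $\Gamma=1$ and assume {\rm(1)--(3)} of Section 4. Then $\rho>0$ if and only if
$$
\|T\|=\lim_{j\to\infty}\Big(\sum_{|w|=2j}\tr(A_wA_w^*)\Big)^{1/(2j)}>1 .
$$
On the other hand, suppose that
\begin{equation}\label{ac}
\sum_w|\tr A_w|^2<\infty,
\end{equation}
and let $p$ be any self-adjoint polynomial with scalar coefficients. Then the limit distribution of $p(M)$ under $\tau_1$ is absolutely continuous with respect to its limit eigenvalue distribution. In particular, the eigenvectors whose eigenvalues are at least a fixed distance from the support of the latter capture a vanishing fraction of the block.
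\end{Theorem}
\begin{proof}
The minimum of $\mathcal S(Z,W)$ over $W$ is attained at $W_u=A_uZ+ZA_u$ and equals $\|Z\|^2-\langle Z,TZ\rangle$. The operator $T$ preserves adjoints and positivity, so $|\langle Z,TZ\rangle|\leq\langle|Z|,T|Z|\rangle$ for self-adjoint $Z$. Thus the top of its spectrum is $\|T\|$, and Theorem 3.2 gives the criterion $\|T\|>1$.

If $-1\leq Z\leq1$, then $-T^j1\leq T^jZ\leq T^j1$, which implies $\|T^jZ\|\leq\|T^j1\|$ in $L^2$. Such elements $Z$ span a dense subspace. By the spectral theorem, $\|T\|=\lim\langle1,T^{2j}1\rangle^{1/(2j)}$, which is the stated formula.

For a finitely supported array, $Y_\emptyset=\sum_wA_w(JY)_w$ by telescoping. If $p$ has scalar coefficients, then the entries of $p(s)\Omega_2$ are scalars, and \eqref{int} gives
$$
\Psi_1(p)=\sum_w\tr(A_w)\,(p(s)\Omega_2)_w .
$$
Under \eqref{ac}, we get $|\Psi_1(p)|^2\leq C\,\Psi_2(p^*p)$ with $C$ independent of $p$. Applying this to polynomials in a self-adjoint $p$, we see that its distribution under $\Psi_1$ has a square integrable density with respect to its distribution under $\Psi_2$. The assertions follow from Lemma 4.1.
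\end{proof}

\begin{Example}
Let $k\to\infty$ and $A_u=a\varepsilon_u$, where the $\varepsilon_u$ are asymptotically free, asymptotically centered self-adjoint unitary matrices. Then
$$
K(s)=1+a^2d-a\sqrt d\,(S+S^*),\qquad S=d^{-1/2}\sum_u\ell_u\otimes\varepsilon_u .
$$
Since $S$ is an isometry and $S^*\Omega_2=0$, the operator $S+S^*$ is standard semicircular. Hence $\rho=1-1/(a^2d)$ for $a^2d>1$. The sum $\sum_{|w|=j}|\tr\varepsilon_w|^2$ counts closed walks of length $j$ from a vertex of the $d$-regular tree, so it is at most $(2\sqrt{d-1})^j$ for $d\geq 2$. Therefore, if $d\geq3$ and
$$
\frac1d<a^2<\frac1{2\sqrt{d-1}},
$$
then $\rho>0$ although \eqref{ac} holds. For large $d$, the fraction $\rho$ can be arbitrarily close to one in this range.
\end{Example}

\begin{Example}
Let $k\to\infty$ and $A_u=\sqrt\theta\,c_u$, where the $c_u$ are independent $k\times k$ GUE matrices with entries of variance $1/k$. This amounts to giving the evanescent block of [13] variance of order $1/k$ in place of $1/n$. We may realize the $c_u$ so that (1)--(3) hold almost surely and then condition on them. The estimator of Theorem 4.2 does not use them, so $\rho$ is the optimal fraction whether or not the corners are revealed.

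In the limit, the $c_u$ are free semicircular variables. The semicircular moment formula gives
$$
\sum_{|w|=j}\tr(c_wc_w^*)=\sum_{\pi}d^{|\pi\vee\pi_0|},\qquad\sum_{|w|=2j}|\tr c_w|^2=\sum_{\pi,\pi'}d^{|\pi\vee\pi'|},
$$
where $\pi,\pi'$ run over the non-crossing pair partitions of $2j$ points, $\pi_0$ pairs $l$ with $2j+1-l$, and the join is taken among all partitions. These are the semi-meander and meander polynomials [9]. The operatorial realization of the former appears in [14].

Let $\overline R(d)$ and $R(d)$ be the exponential growth rates of these two sums per letter of $w$. By Theorem 6.1, a positive fraction of the block can be recovered exactly when $\theta\overline R(d)>1$, and \eqref{ac} holds when $\theta R(d)<1$. We have $\overline R(d)\geq d$, since $\langle1,T1\rangle=\theta d$, whereas
$$
R(d)\leq\Big\|\sum_us_u\otimes c_u\Big\|\leq2\Big\|\sum_uc_u^2\Big\|^{1/2}\leq2(1+\sqrt d)
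$$
in operator norm. Thus $\overline R(d)>R(d)$ for $d\geq8$. For $1/\overline R(d)<\theta<1/R(d)$, a positive fraction of the block can be recovered, yet the outliers of every fixed polynomial with scalar coefficients miss it.
\end{Example}

\end{document}
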